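# Limit Distributions of Some Multi-Objective Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract-** Rudolph and Agapie proved convergence to the Pareto front for four algorithms that select by dominance alone. We determine how the archives of these algorithms are distributed along the front. We assume $d\ge2$ objectives, one offspring per step, a continuous positive transition density on a compact objective region, and a $C^1$ front with negative slopes over a convex base. As time and capacity tend to infinity, the archive has a deterministic limit distribution of full support, and this distribution is the same with and without the size bound. It is explicit if the archive is external. If parents are drawn uniformly from the archive, it is given by the unique solution of a nonlinear integral equation. For Gaussian mutation with vanishing step size, using the archive as the parent set raises the limit density to the $d$th power.

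## 1 Introduction

Convergence theorems for bounded archives say little about which optimal points are finally kept. The algorithms AR1 and AR2 of Rudolph and Agapie (2000) remove a member only in favor of a point that dominates it, and they admit an incomparable point only if a slot is free. The archive therefore freezes at some set of $m$ optimal points. We ask where these points lie.

The usual concern about such rules is that they may crowd a small part of the front (see the survey by Li et al. 2024). Later archivers obtain guarantees by adding a diversity mechanism (Laumanns et al. 2002; Laumanns and Zenklusen 2011). We know of no limit distribution for the original rule.

Under the assumptions of Sections 2.1 and 3.1, we show that the limit density with respect to surface measure is proportional to

$$(n_1n_2\cdots n_d)^{1/d}\,\rho^{(d-1)/d}, \tag{1}$$

where $(n_1,\dots,n_d)$ is the positive unit normal of the front. For AR1 and its unbounded version VV, $\rho$ is the stationary density of the generator. For AR2 and its unbounded version PR, $\rho$ is the offspring density produced by parents that are themselves distributed according to (1).

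The closest earlier work concerns all nondominated points of an independent sample, which is algorithm VV with a memoryless generator. There (1) is due to Devroye (1993) for uniform planar samples and to Yukich (2015, Theorem 2.5 and (1.23)) in general. At the other extreme, AR1 with $m=1$ and independent samples is the chain record process of Gnedin (2007). Three features lie outside these results. The size bound couples distant parts of the front and makes the order of arrival matter. The archive may determine its own sampling distribution. Finally, the limit archive depends on an infinite run.

Section 2 collects geometric estimates and introduces a Poisson model. Section 3 proves the limit theorem, Section 4 applies it to examples that include finite search spaces, and Section 5 concludes.

## 2 Mathematical Prelude

Throughout, $k=d-1$ and $\theta=k/d$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the capacity or on the length of the run.

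### 2.1 The Objective Space

Let $D\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $g$ be $C^1$ near $D$, with all partial derivatives negative. A point $y=(\bar y,y_d)\in\mathbb R^d$ has *base* $\bar y\in\mathbb R^k$ and *height* $h(y)=y_d-g(\bar y)$. The objective space is

$$\mathcal F=\{y:\bar y\in D,\ 0\le h(y)\le1\},$$

ordered componentwise. Its minimal elements form the front $\mathcal F^*=p(D)$, where $p(u)=(u,g(u))$. Put

$$L(y)=\{x\in\mathcal F:x\preceq y\},\qquad b(y)=\operatorname{dist}(\bar y,\partial D),\qquad w=|\partial_1g\cdots\partial_kg|^{1/d}.$$

We call $L(y)$ the *cone* of $y$.

**Lemma 1**
(a) There is $\Lambda\ge1$ with $|y-x|\le\Lambda\,(h(y)-h(x))$ whenever $x\preceq y$ in $\mathcal F$.
(b) For $0\le\eta\le h(y)$,
$$c\,\eta\min\{h(y),b(y)\}^k\le\operatorname{vol}\{x\in L(y):h(x)\le\eta\}\le C\,\eta\,h(y)^k.$$

**Proof:** The partial derivatives of $h$ have a positive lower bound. Integration along the segment from $x$ to $y$ gives (a), and (a) gives the upper bound in (b). For the lower bound, the set contains every $x$ with $\bar y-\bar x\in[0,c\min\{h(y),b(y)\}]^k$ and $0\le h(x)\le\eta/2$. □

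Variation is described by a continuous, strictly positive transition density $G(x,y)$ on $\mathcal F\times\mathcal F$. By Doeblin's theorem the associated Markov chain has a stationary density $\pi$, which it approaches geometrically fast in total variation, uniformly in the starting point. This density is continuous and positive.

**Definition 1** For positive continuous $\rho$ on $D$, let $\mu[\rho]$ be the law of $p(u)$ when $u$ has density proportional to $w\rho^\theta$. Put
$$\Phi\rho(u)=\int G(a,p(u))\,\mu[\rho](da).\qquad\square$$

The surface element is $dS=J\,du$ with $J=(1+|\nabla g|^2)^{1/2}$, and $n_1\cdots n_d=(w/J)^d$. Thus $\mu[\rho]$ is the measure (1). The next proof is the classical contraction argument for homogeneous monotone maps (Thompson 1963; Bushell 1973).

**Lemma 2**
The map $\Phi$ has exactly one fixed point $\rho^*$. If $\Delta(\rho)$ denotes the maximum minus the minimum of $\log(\rho/\rho^*)$, then $\Delta(\Phi\rho)\le\theta\Delta(\rho)$.

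**Proof:** The map $\Psi\rho=\int_DG(p(v),p(\cdot))\,w(v)\rho(v)^\theta dv$ is monotone and satisfies $\Psi(\lambda\rho)=\lambda^\theta\Psi\rho$. Hence it is a $\theta$-contraction for the complete metric $\|\log\rho-\log\rho'\|_\infty$ and has a unique fixed point. Now $\Phi\rho$ is a multiple of $\Psi\rho$ and is unchanged by scaling $\rho$. Since $\theta\ne1$, each ray left invariant by these maps contains exactly one fixed point of each. The inequality also follows from monotonicity and homogeneity. □

### 2.2 Gated Archives

**Definition 2** Start with $A_0=\emptyset$. At step $t$ a point $X_t$ arrives together with a *gate* $\gamma_t\in\{0,1\}$, which is *open* if $\gamma_t=1$. The point is rejected if some member of $A_{t-1}$ weakly dominates it. Otherwise it is accepted if and only if it dominates a member or the gate is open. An accepted point is inserted, and the members that it dominates are removed. □

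Capacity $m$ corresponds to $\gamma_t=1\{|A_{t-1}|<m\}$. The archive is always an antichain, and the following facts hold for any gates.

**Fact 1** The region weakly dominated by the archive never shrinks.

**Fact 2** A member leaves exactly when the next point dominating it arrives, and that point is accepted.

By Fact 2 each member has a unique *descendant* in every later archive, possibly itself. Descendants of different members may merge. An accepted point that dominates no member is a *birth*.

**Lemma 3**
Suppose each $X_t$ has a conditional density on $\mathcal F$, given the past, between $c$ and $C$. Let $U_n$ be the part of $\mathcal F$ that none of $X_1,\dots,X_n$ weakly dominates.

(a) $\mathsf E\operatorname{vol}U_n\le Cn^{-1/d}$.

(b) An archive of capacity $m$ has been full by time $n$ with probability at most $Cn^\theta/m$.

(c) Fix $0<\tau\le T$, let $s\to\infty$, and put $\ell=s^{-1/d}$. Call $X_i$ a *candidate* if no $X_j$ with $j\le\tau s$ dominates it. For $R\ge0$, the expected number of candidates with $i\le Ts$ and $h(X_i)>R\ell$ is at most $(Ce^{-cR}+o(1))\ell^{-k}$. Here the constants depend on $\tau$ and $T$.

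**Proof:** A block of $n$ consecutive samples misses $L(y)$ with conditional probability at most $e^{-cn\operatorname{vol}L(y)}$. Fix $\beta\in(1/d,1/k)$. The part of $D$ within distance $x$ of $\partial D$ has volume at most $Cx$, so $\int_De^{-cnhb^k}du\le C(nh)^{-\beta}$. Lemma 1(b) now gives

$$\int_{h(y)>\eta}e^{-cn\operatorname{vol}L(y)}dy\le C\int_\eta^\infty e^{-cnh^d}dh+Cn^{-\beta}. \tag{2}$$

Taking $\eta=0$ proves (a). Until the archive is first full, an accepted $X_i$ lies in $U_{i-1}$. By (a) the expected number of such $i\le n$ is at most $Cn^\theta$, which proves (b).

For (c), test $X_i$ against the block $j\le\tau s/2$ if $i>\tau s/2$, and against the block $\tau s/2<j\le\tau s$ otherwise. Apply (2), sum over $i$, and use $s\ell=\ell^{-k}$. □

### 2.3 Archives in a Half-Space

Fix $\tau\in(0,1]$. A *configuration* is a locally finite set of points $(z,t,\gamma)\in\mathbb R^d\times[0,1]\times\{0,1\}$ with distinct positions and distinct times, in which $\gamma=1$ whenever $t\le\tau$. Points with $t\le\tau$ are *early*. As above, a *candidate* is a point that no early point dominates. In a finite configuration, deleting all other points does not affect the archive at times $t\ge\tau$, by Fact 1.

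For a candidate $x$, let $\Gamma(x)$ consist of $x$ and all points reached from it by paths of candidates in which consecutive points are comparable and times decrease. Let $\Gamma^+(x)$ consist of all candidates equal or comparable to a member of $\Gamma(x)$.

Acceptance of a point depends only on its gate and on the fates of earlier comparable points. Removal is governed by Fact 2. By induction on time, the fate of $x$ is therefore the same in every finite set of candidates containing $\Gamma^+(x)$. This defines the archive at times $t\ge\tau$ for any configuration in which all sets $\Gamma^+(x)$ are finite. For $t<\tau$ we use the same definition with $t$ in place of $\tau$.

A *schedule* is a pair $r=(r_0,r_1)$ of bounded nonnegative measurable functions on $[0,1]$ such that $r_0=0$ and $\inf r_1>0$ on $[0,\tau]$. Let $\Pi(r)$ be the Poisson configuration with intensity $r_\gamma(t)\,dz\,dt$ on

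$$H=\{z:z_1+\dots+z_d\ge0\}.$$

In $H$, height means the coordinate sum, and the *unit column* is $\{z:\bar z\in[0,1]^k\}$. The path count in the next proof is a standard device for constructing particle systems, in the spirit of Harris (1972).

**Lemma 4**
There is a ball about the origin, whose random radius has finite moments of all orders, that contains $\Gamma^+(x)$ for every candidate $x$ of $\Pi(r)$ in the unit column.

**Proof:** Let $n$ be large and $a=n^{1/(2d)}$. Let $E_n$ be the event that every $z$ of height $a$ with $|\bar z|\le n^2$ is dominated by an early point. The cube $z-(0,a/d]^d\subset H$ contains a cell of the grid with mesh $a/(3d)$. Polynomially many cells are involved, and each lacks early points with probability at most $e^{-c\sqrt n}$. So $\mathsf P(E_n^c)$ decays faster than any power of $n$.

On $E_n$, candidates in the unit column have height less than $a$. Let $x$ have height less than $a$ and $|\bar x|\le n^2-a$. A candidate $y\succ x$ also has height less than $a$, since otherwise the segment from $x$ to $y$ would contain a point covered by $E_n$. The $\ell_1$-distance of comparable points is their height difference. Hence, for its first $n$ steps, any path of comparable candidates from the column stays below height $a$ and has steps shorter than $a$.

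The expected number of $n$-step paths of Poisson points with these bounds and with decreasing times is at most $(Ca^d)^{n+1}/(n+1)!$. As $a^d=\sqrt n$, this too decays faster than any power of $n$. If $E_n$ holds and no such path exists, the ball of radius $Cn^2$ suffices. □

By the Cauchy–Schwarz inequality, the number of Poisson points in this ball has a finite second moment. Let $\kappa(t,r)$ be the expected number of archive members in the unit column at time $t$.

**Lemma 5**

(a) $\kappa(t,\lambda r)=\lambda^\theta\kappa(t,r)$ for $\lambda>0$. For $t\le\tau$ we have $\kappa(t,r)=\kappa_0(\int_0^tr_1)^\theta$ with $0<\kappa_0<\infty$.

(b) For each $r$, the function $\kappa(\cdot,r)$ is bounded and bounded away from zero on $[\tau,1]$.

(c) Fix $r$, a bound $M\ge\sup r$, and $t_0\in[\tau,1)$. There is a function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0$ and the following property. If the schedule $\tilde r\le M$ agrees with $r$ before $t_0$, then
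$$|\kappa(t,\tilde r)-\kappa(t,r)|\le\omega(\eta)\sup_{[t_0,t_0+\eta]}|\tilde r-r|\qquad(t_0\le t\le t_0+\eta\le1).$$

**Proof:** The upper bound in (b) follows from Lemma 4. For the lower bound, count the early points that no point at all dominates. The law of the archive is invariant under translations along $\partial H$, so dilation by $\lambda^{1/d}$ gives the first formula in (a). The second follows because up to time $\tau$ the archive consists of the minimal points seen so far.

For (c), take the Poisson configuration with schedule $r$ up to $\tau$ and $(M,M)$ afterwards. Give its later points independent uniform labels in $[0,M]$. Obtain $\Pi(r)$ and $\Pi(\tilde r)$ by keeping the points with labels below $r_\gamma(t)$ and $\tilde r_\gamma(t)$, respectively. The early points are common to all three configurations, so the ball of Lemma 4 for the largest one serves for the other two.

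Let this ball contain $Y$ points, of which $Y_\eta$ have times in $[t_0,t_0+\eta]$. The two counts differ by at most $Y$. They agree unless one of the $Y_\eta$ points is kept in just one configuration. Thus $\omega(\eta)=\mathsf E[YY_\eta]/M$ works, and it tends to zero by dominated convergence. □

The tangent half-space at $p(u)$ is $H_u=\{z:z_d\ge\nabla g(u)\cdot\bar z\}$. The map

$$z\mapsto w(u)^{-1}\big(|\partial_1g(u)|z_1,\dots,|\partial_kg(u)|z_k,\ z_d\big)$$

takes $H_u$ to $H$, preserves order and volume, and multiplies base volume by $w(u)$. For the Poisson configuration on $H_u$ with schedule $r$, the expected number of members in the unit column at time $t$ is therefore

$$w(u)\,\kappa(t,r). \tag{3}$$

Fix $t\ge\tau$, and let $Z_R(\xi)$ count the members of the archive of $\xi$ at time $t$ that lie in $[0,1]^k\times[-R,R]$.

**Lemma 6**
Almost every realization $\Pi$ of the Poisson configuration on $H_u$ has the following property. Suppose finite configurations $\xi_j$ converge vaguely to $\Pi$, and their positions satisfy

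$$z'\prec z\ \Longrightarrow\ |z'|\le C|z| \tag{4}$$

with one constant $C$. Then $Z_R(\xi_j)=Z_R(\Pi)$ for all large $j$.

**Proof:** Almost surely $\Pi$ has no ties in any coordinate, no point at time $\tau$ or $t$, and no point on the boundary of the box. It also satisfies (4), after enlarging $C$. Let $\Gamma$ be the finite union of the sets $\Gamma(x)$ over its candidates in the box.

For $y\in\Gamma$ and $i\le d$ there is an early point $y^{(i)}$ that is smaller than $y$ in every coordinate other than the $i$th. Indeed, the region in question has infinite volume, and it suffices to consider rational $y$. Every candidate $z\succ y$ then satisfies $z_i<y^{(i)}_i$ for all $i$. Together with (4), this confines all candidates comparable to members of $\Gamma$ to the interior of some ball $B$. We take $B$ to contain the box and all $y^{(i)}$ as well. By (4), all dominators of points in $B$ lie inside a larger ball $B'$. Choose both balls without points of $\Pi$ on their boundaries.

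For large $j$, the points of $\xi_j$ in $B'$ correspond to those of $\Pi$. The correspondence preserves gates, coordinate orders, the order of times among themselves and relative to $\tau$ and $t$, and membership in $B$ and in the box. Hence it preserves candidacy in $B$. The same confinement holds in $\xi_j$, so the sets $\Gamma^+(x)$ correspond, and so do the fates of the candidates in the box. □

## 3 Base Algorithms & Their Limit Distributions

### 3.1 The Four Algorithms

We identify individuals with their objective vectors and generate one offspring per step. The point $X_1$ has a fixed continuous positive density. Afterwards $X_{t+1}$ has density $G(x,\cdot)$, where the parent $x$ is chosen as follows.

| Parent | Gate always open | Capacity $m$ |
|---|---|---|
| the previous point $X_t$ | VV | AR1 |
| a uniformly chosen member of $A_t$ | PR | AR2 |

Let $\mu_t$ be the uniform distribution on $A_t$, and let $W$ be the 1-Wasserstein distance, which metrizes weak convergence on $\mathcal F$. Let $q_t$ be the conditional density of $X_t$ given $X_1,\dots,X_{t-1}$. These densities lie between two positive constants and have a common modulus of continuity.

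### 3.2 A Law of Large Numbers

We first study runs of $s\to\infty$ steps, with arbitrary capacities that may be infinite. Fix $\tau\in(0,1]$. A *$\tau$-run* is a run in which the gate is forced open at all steps $i\le\tau s$. Put $\ell=s^{-1/d}$ and

$$P^s_\gamma(u,t)=\int_0^tq_{\lceil vs\rceil}(p(u))\,1\{\gamma_{\lceil vs\rceil}=\gamma\}\,dv,\qquad S^s_\gamma(t)=\int_0^t1\{\gamma_{\lceil vs\rceil}=\gamma\}\,dv.$$

These functions on $D\times[0,1]$ are bounded and equicontinuous. Every sequence of $\tau$-runs therefore has a subsequence along which they converge jointly in law. By Skorokhod's representation we may realize the runs on one probability space so that the convergence is almost surely uniform.

The limits are Lipschitz in $t$. Write $r_\gamma(u,t)$ and $\alpha_\gamma(t)$ for their time derivatives. Then $r(u,\cdot)$ and $\alpha$ are schedules, possibly random ones. To prove convergence in probability to a deterministic limit it suffices to treat such subsequences, and we do so through Section 3.4.

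The next proof combines local Poisson approximation, as in Penrose and Yukich (2003), with the usual exponential martingale of a point process. The gate enters only as a predictable mark.

**Lemma 7**
For each $t\in(0,1]$ and each continuous $\psi$ on $\mathcal F$,

$$\ell^k\sum_{a\in A_{\lfloor ts\rfloor}}\psi(a)\ \longrightarrow\ \int_D\psi(p(u))\,w(u)\,\kappa(t,r(u,\cdot))\,du\quad\text{in probability.} \tag{5}$$

**Proof:** We may assume $\psi>0$ and, after decreasing $\tau$ if necessary, $t\ge\tau$. Let $\xi^s_u$ be the configuration of the points $((X_i-p(u))/\ell,\ i/s,\ \gamma_i)$ with $i\le s$. It satisfies (4) by Lemma 1(a). Let $\Pi_u$ be Poisson on $H_u$ with schedule $r(u,\cdot)$.

*Step 1: Laplace functionals.* Take a continuous function $\varphi\ge0$ of compact support, and let $\varphi_i(u)$ be its value at the $i$th point of $\xi^s_u$. Define

$$e_i(u)=\mathsf E\big[1-e^{-\varphi_i(u)}\mid X_1,\dots,X_{i-1}\big],\qquad M_s(u)=\prod_{i\le s}\frac{e^{-\varphi_i(u)}}{1-e_i(u)}.$$

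We have $e_i(u)\le C/s$. So $0\le M_s(u)\le C$ for large $s$, and $\mathsf EM_s(u)=1$.

If $|u-u'|>C\ell$, then $\varphi_i(u)\varphi_i(u')=0$. The conditional mean of $e^{-\varphi_i(u)-\varphi_i(u')}$ is then
$$1-e_i(u)-e_i(u')\le(1-e_i(u))(1-e_i(u')),$$
which gives $\mathsf E[M_s(u)M_s(u')]\le1$. Consequently $\operatorname{Var}\int_DfM_s=O(\ell^k)$ for each bounded $f\ge0$. Along a further subsequence, almost surely $M_s\to1$ weakly in $L^2(D)$, simultaneously for all $\varphi$ in a countable convergence-determining family.

For $u$ in the interior of $D$, the sets $(\mathcal F-p(u))/\ell$ converge locally to $H_u$. Since $\gamma_i$ is determined by the past, equicontinuity of the $q_i$ and convergence of $P^s_\gamma$ yield

$$\sum_{i\le s}e_i(u)\to I(u):=\sum_\gamma\int_0^1\!\!\int_{H_u}\big(1-e^{-\varphi(z,v,\gamma)}\big)\,r_\gamma(u,v)\,dz\,dv .$$

Thus $\prod_i(1-e_i(u))\to e^{-I(u)}$ boundedly, and $\exp(-\sum_i\varphi_i)\to e^{-I}$ weakly in $L^2(D)$. The value $e^{-I(u)}$ is the Laplace functional of $\Pi_u$ at $\varphi$.

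*Step 2: Bounded counts.* Fix an outcome for which Step 1 holds, and draw $u$ with density proportional to $\psi(p(u))$. Convergence of Laplace functionals implies convergence in law in the vague topology (Kallenberg 2002, Chapter 16). So $\xi^s_u$ converges in law to the corresponding mixture of the $\Pi_u$. Lemma 6 and Skorokhod's representation give, for all $R$ and $Q$,

$$\int_D\psi(p(u))\min\{Z_R(\xi^s_u),Q\}\,du\to\int_D\psi(p(u))\,\mathsf E\min\{Z_R(\Pi_u),Q\}\,du,$$

where the expectation is taken with $r$ fixed. As $Q\to\infty$ and then $R\to\infty$, the right side increases to the right side of (5), by (3).

*Step 3: Removing the truncations.* Each sample falls into the rescaled box with conditional probability at most $C_R/s$. Hence $\mathsf EZ_R(\xi^s_u)^2\le C_R$, and truncation at $Q$ costs at most $C_R/Q$ in mean.

A member $a$ with $h(a)\le(R-C)\ell$ and $b(a)>\sqrt k\,\ell$ is counted by $Z_R(\xi^s_u)$ exactly for $u\in\bar a-\ell[0,1]^k$. This set has volume $\ell^k$, and on it $\psi(p(u))=\psi(a)+o(1)$ uniformly. Any other member is counted on a set of volume at most $\ell^k$.

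All members are candidates. By Lemma 3(c) there are $O(\ell^{-k})$ of them in mean, and at most $(Ce^{-cR}+o(1))\ell^{-k}$ violate the height condition. The samples that satisfy the height condition but not the boundary condition number at most $C_Rs\ell^2=o(\ell^{-k})$ in mean. Let $s$, $Q$ and $R$ tend to infinity in this order. □

Let $\nu_t$ be the law of $p(u)$ when $u$ has density proportional to $w(u)\kappa(t,r(u,\cdot))$. Lemma 7 implies that $\mu_{\lfloor ts\rfloor}\to\nu_t$ in probability. Lemma 5(a) gives the following observation, which spares us from identifying $\alpha$.

**Fact 3** If $r(u,\cdot)=\rho(u)\,\alpha$ almost everywhere for each $u$, then $\nu_1=\mu[\rho]$.

### 3.3 Algorithms VV and AR1

**Proposition 1**
In $\tau$-runs of VV or AR1, $\mu_s\to\mu[\pi\circ p]$ in probability as $s\to\infty$.

**Proof:** Fix $u$ and put $f(x)=G(x,p(u))-\pi(p(u))$. This function has mean zero under $\pi$, and $q_i(p(u))-\pi(p(u))=f(X_{i-1})$ for $i\ge2$. By uniform geometric ergodicity, the sum of $n$ consecutive terms has second moment at most $Cn$.

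For $i>\tau s$, we can have $\gamma_{i+1}\ne\gamma_i$ only if $X_i$ is accepted, and then $X_i$ is a candidate. By Lemma 3(c) the gate switches $o(s)$ times in mean. Divide the run into blocks of length $n$, and treat the blocks containing a switch separately. This gives

$$\mathsf E\,\big|P^s_\gamma(u,t)-\pi(p(u))S^s_\gamma(t)\big|\le Cn^{-1/2}+o(1).$$

Let $s\to\infty$ and then $n\to\infty$. By continuity, the two limits agree almost surely for all $u$ and $t$. Hence $r(u,\cdot)=\pi(p(u))\alpha$, and Fact 3 applies. □

### 3.4 Algorithms PR and AR2

**Proposition 2**
In $\tau$-runs of PR or AR2, $\mu_s\to\mu[\rho^*]$ in probability as $s\to\infty$.

**Proof:** Now $q_{i+1}=\int G(a,\cdot)\mu_i(da)$. Put $\rho_t(u)=\int G(a,p(u))\,\nu_t(da)$. By Lemma 7, $q_{\lceil ts\rceil}(p(u))\to\rho_t(u)$ in probability for every irrational $t$. Bounded convergence and the convergence of $S^s_\gamma$ show that almost surely, for all $u$,

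$$r_\gamma(u,t)=\rho_t(u)\,\alpha_\gamma(t)\quad\text{for almost every }t. \tag{6}$$

Fix such an outcome. By Fact 3 it suffices to show that $\rho_t=\rho^*$ for $0<t<1$.

*Times up to $\tau$.* Here $\alpha_1=1$. By Lemma 5(a) and (6), $\rho_t=\Phi\hat\rho_t$ with $\hat\rho_t=\int_0^t\rho_v\,dv$. The number $E=\sup_{0<t\le\tau}\Delta(\rho_t)$ is finite because $c\le\rho_t\le C$. The condition $\Delta(\rho)\le E$ is the family of linear inequalities
$$\rho(u)/\rho^*(u)\le e^E\rho(u')/\rho^*(u'),$$
so it is inherited by $\hat\rho_t$. Lemma 2 gives $E\le\theta E$, and thus $E=0$. Therefore $\hat\rho_t$ is a multiple of $\rho^*$, and $\rho_t=\rho^*$.

*Later times.* Let $t_0\ge\tau$ be the supremum of the times up to which $\rho_t=\rho^*$, and suppose $t_0<1$. Let $\varepsilon$ be the supremum of $|\rho_t(u)/\rho^*(u)-1|$ over $u\in D$ and $t\in[t_0,t_0+\eta]$. The schedules $r(u,\cdot)/\rho^*(u)$ are uniformly bounded and agree with $\alpha$ before $t_0$. On this time interval Lemma 5 yields, uniformly in $u$,

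$$\kappa(t,r(u,\cdot))=\rho^*(u)^\theta\,\kappa(t,\alpha)\,\big(1+O(\omega(\eta)\varepsilon)\big).$$

So $\nu_t$ has density $1+O(\omega(\eta)\varepsilon)$ with respect to $\mu[\rho^*]$. Integrating $G$ and using $\Phi\rho^*=\rho^*$, we obtain $\varepsilon\le C\omega(\eta)\varepsilon$ with $C$ independent of $\eta$. For small $\eta$ this forces $\varepsilon=0$, contrary to the choice of $t_0$. □

### 3.5 The Final Archives of AR1 and AR2

It remains to exclude a slow redistribution during the infinite remainder of the run. Every merger frees a slot, which may be refilled anywhere on the front. We return to the unmodified algorithms with capacity $m$ and put

$$s=\lceil m^{1/\theta}\rceil,\qquad\ell=s^{-1/d},\qquad\text{so that}\quad m\le\ell^{-k}=s\ell\le2m.$$

Fix $\delta\in(0,1)$, independent of $m$, so small that $m$ balls of radius $2\Lambda\delta\ell$ cover at most half of the volume of $D$. A point is *shallow* if its height is less than $\delta\ell$. A set of members is *settled* if they are shallow and their cones are pairwise disjoint. Let $N_t$ be the largest size of a settled subset of $A_t$.

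The descendants of a settled set remain distinct and settled, and they move by at most $\Lambda\delta\ell$. Matching each settled member with its descendant gives the next fact.

**Fact 4** The sequence $N_t$ is nondecreasing, and $W(\mu_{t'},\mu_t)\le C\ell+C(1-N_t/m)$ for all $t'\ge t$.

**Lemma 8**
The expected number of open steps in the entire run is at most $Cs$. Almost surely $|A_t|=m$ for all large $t$, and $\mu_t$ converges to a measure $\mu_\infty$ on $\mathcal F^*$.

**Proof:** Consider the shallow points whose bases are farther than $2\Lambda\delta\ell$ from the bases of all members. They form a set of volume at least $c\ell$. By Lemma 1(a), such a point is not weakly dominated by a member, and its cone misses the cones of all shallow members. Each open step therefore increases $N_t$ with conditional probability at least $c\ell$. Since $N_t\le m$, there are at most $Cm/\ell\le Cs$ open steps in mean.

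After the last open step the archive consists of $m$ lines of descendants. Each is monotone and hence converges. Almost surely every sample $a$ has a cone of positive volume, so every member is eventually replaced. The cone is a union of vertical segments that start on the front and have length at most $h(a)$. Thus at least half of its volume has height at most $h(a)/2$. Each replacement halves the height with conditional probability at least $c$, so all heights tend to zero. □

Call $y$ *interior* if $b(y)\ge\Lambda h(y)$. By Lemma 1(a), descendants of interior points are interior. A pair of members is *undecided* at a later time if their descendants are distinct and have intersecting cones. A decided pair stays decided.

**Lemma 9**
The following bounds hold conditionally on the run so far.

(a) After $n$ more steps, the descendant of an interior member has height greater than $\eta$ with probability at most $e^{-cn\eta^d}$.

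(b) After $n$ more steps, two interior members of height at least $\eta$ are undecided with probability at most $\chi(n\eta^d)$. The function $\chi$ does not depend on $m$ and tends to zero at infinity.

**Proof:** Part (a) follows from Lemma 1(b) and Fact 2.

For (b), let $a,a'$ be the current descendants of an undecided pair, with $h_*=h(a)\ge h(a')$. Call a sample in $L(a)\cup L(a')$ a *move*. Given that a move occurs, its density on this set lies between $ch_*^{-d}$ and $Ch_*^{-d}$.

The set $V=\{x\in L(a):h(x)\le\varepsilon h_*\}$ has volume at least $c\varepsilon h_*^d$. If a move $x\in V$ leaves the pair undecided, then $x\notin L(a')$ while $L(x)$ meets $L(a')$. By Lemma 1(a), $0<x_i-a'_i\le\Lambda\varepsilon h_*$ for some $i$. For $i\le k$ this confines one base coordinate to an interval of length $C\varepsilon h_*$. For $i=d$ it confines $g(\bar x)$ to such an interval, and hence also $x_1$ once the other base coordinates are fixed. These exceptional points have volume at most $C\varepsilon^2h_*^d$. Fixing a small $\varepsilon$, we see that each move decides the pair with probability at least some $c_1>0$.

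By Lemma 1(b), a move reduces $h_*$ to less than $\lambda h_*$ with probability at most $C\lambda$. Fix an integer $j$ and $\lambda\in(0,1)$. If the pair is undecided after $n$ steps, then it has survived $j$ moves, or one of its first $j$ moves was such a reduction, or still $h_*>\lambda^j\eta$. By (a), the total probability is at most

$$(1-c_1)^j+Cj\lambda+2\exp(-c\lambda^{jd}n\eta^d).$$

Let $\chi$ be the infimum over $j$ and $\lambda$. □

**Proposition 3**
If $m\to\infty$ and $t_m/s\to\infty$, then $\mathsf EN_{t_m}/m\to1$.

**Proof:** By Lemma 8 and a diagonal argument, it suffices to treat subsequences along which

$$F(T)=\lim s^{-1}\,\mathsf E\,\#\{i\le Ts:\gamma_i=1\}$$

exists for all integers $T$. The function $F$ is nondecreasing and bounded. Fix $\varepsilon>0$.

By Lemma 3 we can choose $\tau\le1$ and then $M\ge1$ so that, for large $m$, the following event $E$ has probability at least $1-\varepsilon$: the archive has not been full by time $\tau s$, and $\operatorname{vol}U_{\lfloor\tau s\rfloor}\le M\ell$. On $E$, all later members are candidates. Choose an integer $T_0\ge1$ with $\sup F-F(T_0)\le\varepsilon/M$.

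For each fixed $T>T_0$, this choice has two consequences. First, on $E$ an open step after time $T_0s$ produces a birth with probability at most $CM\ell$. So on $E$ the births between $T_0s$ and $(T+1)s$ number at most $(C\varepsilon+o(1))m$ in mean. Second, except with probability $\varepsilon+o(1)$, the archive is full at some time in $[Ts,(T+1)s)$. Otherwise $s$ consecutive steps would be open.

Call a member of $A_{T_0s}$ *regular* if it is interior and its height lies in $[\eta\ell,R\ell]$. Lemma 3(c) bounds the number of higher members. In mean, at most $CT_0\eta m$ of the first $T_0s$ samples are lower, and at most $CT_0R^2s\ell^2=o(m)$ are non-interior with height at most $R\ell$. We can thus fix $R$ and $\eta$ so that, on $E$, at most $(\varepsilon+o(1))m$ members are irregular in mean.

Two regular members with intersecting cones lie within distance $2\Lambda R\ell$. The expected number of such pairs is at most

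$$C\,(T_0s)^2\,(R\ell)\,(R\ell)^d\le CT_0^2R^{d+1}m.$$

Discard each regular member whose descendant at time $Ts$ is not shallow. Also discard both members of each regular pair that is undecided at that time. By Lemma 9 we can fix $T$ so large that at most $\varepsilon m$ members are discarded in mean. The descendants of the remaining regular members form a settled set at all times from $Ts$ on.

Suppose the archive is full at a time in $[Ts,(T+1)s)$. Each of its $m$ members belongs to this settled set or descends from an irregular member, a discarded member, or a birth after $T_0s$. Adding the bounds gives

$$\limsup\mathsf E\,[1-N_{(T+1)s}/m]\le C\varepsilon,$$

with $C$ independent of $\varepsilon$. Monotonicity of $N_t$ completes the proof. □

We can now state the main result.

**Theorem 1**
Assume the setting of Sections 2.1 and 3.1. Let $\mu^*=\mu[\pi\circ p]$ for VV and AR1, and let $\mu^*=\mu[\rho^*]$ for PR and AR2.

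(a) For VV and PR, $\mathsf EW(\mu_t,\mu^*)\to0$ as $t\to\infty$.

(b) For AR1 and AR2 with capacity $m$, the final archive satisfies $\mathsf EW(\mu_\infty,\mu^*)\to0$ as $m\to\infty$. The same holds for $\mu_{t_m}$, for any sequence $t_m\to\infty$.

**Proof:** Since $W$ is bounded, convergence in probability suffices. Part (a) is the case $\tau=1$ of Propositions 1 and 2. For (b) we allow $t_m=\infty$. Passing to subsequences, we may assume that $t_m/s$ is bounded or tends to infinity.

Suppose $t_m\le Ts$. By Lemma 3(b), the first $t_m$ steps can be coupled to agree with a $\tau$-run of length $t_m$, except with probability $C(\tau T)^\theta$. Apply Proposition 1 or 2, and let $\tau\to0$.

Suppose $t_m/s\to\infty$. By the first case and a diagonal argument, there are finite times $t'_m\le t_m$ with $t'_m/s\to\infty$ and $\mathsf EW(\mu_{t'_m},\mu^*)\to0$. Fact 4 and Proposition 3 give $\mathsf EW(\mu_{t_m},\mu_{t'_m})\to0$. □

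**Remark 1** *The part of $\mathcal F$ not weakly dominated by the final archive has volume $O(m^{-1/k})$ in probability, and no set of $m$ points achieves a smaller order.* The upper bound follows from Fact 1 and the event $E$ in the proof of Proposition 3. The lower bound is the first observation in the proof of Lemma 8. □

## 4 Instantiations

(a) *Uniform sampling*

If $G$ is constant, all four algorithms have limit density proportional to $w$ in the base coordinates. For two objectives this is $\sqrt{-g'}$, the density that Auger et al. (2009) derived for large sets of maximal hypervolume. The bounded archive thus attains that density, and by Remark 1 the optimal order of the hypervolume gap, using dominance tests only. We do not claim that it attains the optimal constant.

(b) *Gaussian mutation*

Let $G_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}/z_\sigma(x)$ describe an isotropic Gaussian step in objective space, conditioned on staying in $\mathcal F$. Write $\mu^*_\sigma$ for the limit in Theorem 1.

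**Proposition 4**
As $\sigma\to0$, the measure $\mu^*_\sigma$ converges in total variation to the probability measure proportional to

$$(n_1\cdots n_d)^{1/d}\,dS\quad\text{for VV and AR1},\qquad n_1\cdots n_d\,dS\quad\text{for PR and AR2}.$$

**Proof:** The set $\mathcal F$ is a bi-Lipschitz image of a convex body, so $c\le\sigma^{-d}z_\sigma\le C$ for $\sigma\le1$. If $\sigma\to0$ and $v$ tends to an interior point of $D$, then $\sigma^{-d}z_\sigma(p(v))\to(2\pi)^{d/2}/2$. The chain is reversible with stationary density proportional to $z_\sigma$. Dominated convergence proves the first claim.

For the second, put $K_\sigma(v,u)=\sigma G_\sigma(p(v),p(u))$. Since $\theta\neq1$, a suitable multiple $f_\sigma$ of the base density of $\mu_\sigma^*$ satisfies

$$f_\sigma(u)=w(u)\Big(\int_DK_\sigma(v,u)f_\sigma(v)\,dv\Big)^\theta. \tag{7}$$

The integrals $\int_DK_\sigma(v,u)\,dv$ lie between $c$ and $C$. Evaluating (7) at a maximum and at a minimum of $f_\sigma$ therefore gives $c\le f_\sigma\le C$.

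Let $u$ lie in the interior of $D$. As $\sigma\to0$ and $u'\to u$, the measure $K_\sigma(v,u')\,dv$ concentrates at $u$. By a Gaussian integral its mass tends to $c_0/J(u)$, where $c_0$ depends only on $d$. Let $f^+$ and $f^-$ be the upper and lower limits of $f_\sigma(u')$ under this joint passage. Then (7) implies

$$f^+\le w(u)\big(c_0f^+/J(u)\big)^\theta,\qquad f^-\ge w(u)\big(c_0f^-/J(u)\big)^\theta.$$

Since $1-\theta=1/d$, both limits equal $c_0^kw(u)^dJ(u)^{-k}$. Finally, $w^dJ^{-k}du=n_1\cdots n_d\,dS$, and dominated convergence applies again. □

The product $n_1\cdots n_d$ is largest when all components of the normal are equal. Drawing parents from the archive therefore strengthens the preference for balanced trade-offs. For $d=2$ the base density changes from $\sqrt{|g'|}$ to $|g'|/\sqrt{1+g'^2}$, up to normalization.

(c) *Finite search spaces*

Replace $\mathcal F$ by the grid $\mathcal F\cap j^{-1}\mathbb Z^d$. Take initial probabilities proportional to $q_1$ and transition probabilities proportional to $G(x,\cdot)$. The transition matrix is positive, which is the finite setting of Rudolph and Agapie (2000). Each acceptance enlarges the weakly dominated set, so the archive is eventually constant. Let $\mu_\infty^{m,j}$ be its final distribution.

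**Proposition 5**
For AR1 and AR2, $\ \lim_{m\to\infty}\limsup_{j\to\infty}\mathsf EW(\mu^{m,j}_\infty,\mu^*)=0$.

**Proof:** Fix $m$ and put $t=ms$. Fact 4 is deterministic and holds on the grid, with cones still taken in $\mathcal F$. Hence

$$W(\mu_\infty^{m,j},\mu^*)\le W(\mu_t,\mu^*)+C\ell+C(1-N_t/m). \tag{8}$$

The probability of a grid path $(x_1,\dots,x_t)$ is $(1+o(1))j^{-dt}\prod_{i\le t}q_i(x_i)$, uniformly as $j\to\infty$. The product is bounded, and it is continuous outside the closed null set of paths with a tie in some coordinate. By Riemann summation, the grid path converges in law to the continuous one.

Outside that null set, $\mu_t$ is a continuous function of the path. Moreover $N_t$ is lower semicontinuous there, since shallowness and disjointness of cones are open conditions. By the portmanteau theorem, the upper limit of the mean of the right side of (8) is at most its mean in the continuous model. That mean tends to zero as $m\to\infty$, by Theorem 1 and Proposition 3. □

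## 5 Conclusions

In the setting studied here, a large archive governed by dominance alone spreads over the whole front with a computable density. The size bound does not alter this density, because the gate acts on all parts of the front at the same times and these parts differ only by a change of scale. The choice of parents can alter it, and the effect persists as the mutation step size tends to zero.

The results give no rate in $m$, and the order of the limits in Propositions 4 and 5 is part of their statements. In particular, they do not exclude crowding when $m$ is fixed and the steps are very small. Offspring densities that vanish or diverge at the front, as may happen when they are induced from a decision space, are not covered. Neither are several offspring per step, for which the rule that fills the free slots would have to be specified.
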